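# THE SQUARE-ROOT LIMIT OF LINEAR RANK TESTS FOR GENERIC KHATRI-RAO SENSING

Claude

*Autonomous unpublished manuscript*

**Abstract** — With a Khatri-Rao sensing matrix, $M$ noise-free measurements can be rearranged into a matrix whose rank equals the sparsity order, up to order $\sqrt M$. We ask whether more factors or better processing can exceed this limit. We allow every complex-linear map of the measurements to matrices, of any size and tailored to the sensing matrix, whose rank is proportional to the sparsity order. We prove that for generic unconstrained factors, in any number, and at least $2M$ columns, no such test exceeds $\sqrt M$. The proof rests on a sharp uncertainty principle for the ranks of matrix-valued signals. For dictionaries with polynomially many more columns we prove a finer bound, which also admits one Vandermonde factor. It shows that the known overlapping-block test is exactly optimal for its generic design. As a consequence, the best lower bound that linear rank methods can give on the rank of complex $n\times\dots\times n$ tensors of even order $G$ is exactly $n^{G/2}$. This removes the factor $2^G$ from the barrier of Efremenko, Garg, Oliveira and Wigderson.

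## 1. INTRODUCTION

In Compressed Sensing, the number of measurements and the choice of decoder both depend on the number of non-zero coefficients. It is therefore useful to read off this sparsity order without reconstructing the signal. Römer et al. [1] showed how to do so from one snapshot. They cut the $M$ observations into blocks and take the rank of the matrix that has these blocks as columns. With a Khatri-Rao sensing matrix, the rank follows the sparsity order up to $\sqrt M$ for disjoint blocks. With one Vandermonde factor and overlapping blocks advanced by $p$ samples, it does so up to $(M+p)/(p+1)$. Semper et al. [2] studied the coherence of these designs further.

These limits concern one family of rearrangements. In [1] it is suggested that further Khatri-Rao factors and tensor processing could improve the estimate. There is reason to hope for a larger range. Koszul flattenings [3], which send a rank-one tensor to a matrix of higher rank, detect the rank of generic $n\times n\times n$ decompositions up to almost $2n$, whereas unfoldings stop at $n$ [4].

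The known obstructions come from algebraic complexity. For tensors of order $G$ and side $n$, no linear map to matrices certifies rank above $2^Gn^{\lfloor G/2\rfloor}$ [5]. The refinements in [6, 7] give $6n-4$ for $G=3$, and Lovitz [8] recently lowered this to $2n-1$. To our knowledge, the loss for higher orders has remained exponential in $G$. Moreover, these results require low rank on all rank-one tensors. A receiver only needs low rank on the finitely many columns of its own sensing matrix.

In this paper we remove the exponential loss and allow tests tailored to the sensing matrix. Section 2 proves the uncertainty principle and the limit $\sqrt M$ for generic Khatri-Rao matrices with at least $2M$ columns. Section 3 proves the finer bound for larger dictionaries, which covers overlapping blocks and an odd number of factors. Section 4 discusses the consequences and the assumptions. Section 5 evaluates the bounds for the parameters of [1], and Section 6 concludes.

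## 2. THE SQUARE-ROOT LIMIT

We observe $y=\Phi s$, where $\Phi\in\mathbb C^{M\times N}$ has columns $\varphi_\nu$ and $s$ has $\|s\|_0$ non-zero entries. In this section

$$\Phi=\Phi_1\diamond\dots\diamond\Phi_G,\qquad \Phi_g\in\mathbb C^{n_g\times N},\qquad M=n_1\cdots n_G, \tag{1}$$

where $\diamond$ is the column-wise Kronecker product and $n_g\ge2$. The case $G=1$ is an unstructured matrix. We write $n_S=\prod_{g\in S}n_g$. Our assumptions are as follows.

- (A1) The test applies a complex-linear map $\mathcal L:\mathbb C^M\to\mathbb C^{a\times b}$, called a *pencil*. Its size is arbitrary, and it may depend on $\Phi$.
- (A2) For some integer $r\ge1$, we have $\operatorname{rank}\mathcal L(\Phi s)=r\|s\|_0$ whenever $\|s\|_0\le K$.
- (A3) The parameters of $\Phi$ are *generic*, i.e., they avoid a countable union of proper algebraic sets.

Assumption (A3) holds with probability one for Gaussian factors. Let $K^*(\Phi)$ be the largest $K\le N$ for which a pencil satisfying (A2) exists. The quantity $K_{\max}$ in [1] is one less than the order of the corresponding test, since one singular value is reserved for the noise.

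Put $\operatorname{rk}\mathcal L=\max_y\operatorname{rank}\mathcal L(y)$ and $r(\mathcal L,\Phi)=\max_\nu\operatorname{rank}\mathcal L(\varphi_\nu)$. Then (A2) implies

$$K\le \operatorname{rk}\mathcal L\,/\,r(\mathcal L,\Phi). \tag{2}$$

All our upper bounds are bounds on this ratio.

The tests of [1] are *monomial tests*. They map a column with parameters $\xi$ to $f(\xi)h(\xi)^T$, where $f$ lists $a$ distinct monomials and $h$ lists $b$ distinct monomials. Distinct monomials are linearly independent. Hence the values of $f$ at any $\min(a,b)$ generic points are independent, and so are those of $h$. A monomial test therefore satisfies (A2) with $r=1$ and $K=\min(a,b,N)$.

We first normalize pencils by norm minimization, following Kempf and Ness [9] and Gurvits [10]. For a tuple $A=(A_i)$ of $m\times m$ matrices, let $\mathcal O(A)$ be the closure of

$$\{(PA_iQ)_i:\ \det P=\det Q=1\}.$$

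Replacing $A$ by a member of $\mathcal O(A)$ cannot increase the rank of a fixed linear combination, or of a block matrix built from such combinations. We call $A$ *nondegenerate* if $0\notin\mathcal O(A)$. We call it *doubly stochastic* if $\sum A_iA_i^H=\sum A_i^HA_i=I_m$. The same terms apply to a square pencil through $A_i=\mathcal L(e_i)$. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

**Lemma 1.**

(a) $A$ is nondegenerate if its span contains an invertible matrix, or if it is doubly stochastic.

(b) If $A$ is nondegenerate, then $\mathcal O(A)$ contains a positive multiple of a doubly stochastic tuple.

(c) If $A'$ minimizes $\sum\|A_i'\|_*$ over $\mathcal O(A)$, with value $\alpha$, then $\|\sum c_iA_i'\|_2\le(\alpha/m)\max|c_i|$ for all scalars $c_i$.

*Proof:* (a) In the first case, the determinant of an invertible combination is a non-zero constant on $\mathcal O(A)$. In the second case, let $p_k$ and $q_l$ be the singular values of $P$ and $Q$. Their singular value decompositions give

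$$\sum_i\|PA_iQ\|_F^2=\sum_{k,l}w_{kl}\,p_k^2q_l^2,$$

where $w_{kl}\ge0$ and all row and column sums of $(w_{kl})$ equal one. By the weighted arithmetic-geometric mean inequality, this is at least $m$.

(b) Let $A'$ minimize $\sum\|A_i'\|_F^2$ over the closed set $\mathcal O(A)$. For traceless Hermitian $H$, the tuple $(e^{tH}A_i')$ also lies in $\mathcal O(A)$. Differentiating at $t=0$ gives $\operatorname{tr}(H\sum A_i'A_i'^H)=0$, so $\sum A_i'A_i'^H$ is a multiple of $I_m$. Acting on the right gives the same for $\sum A_i'^HA_i'$. The two traces are equal and positive.

(c) Factor $A_i'=X_iY_i^H$ with $\|X_i\|_F^2=\|Y_i\|_F^2=\|A_i'\|_*$. For $H$ as above,

$$\alpha\le\sum\|e^{tH}A_i'\|_*\le\tfrac12\sum\|e^{tH}X_i\|_F^2+\tfrac12\alpha,$$

with equality at $t=0$. Differentiating the right-hand side gives $\sum X_iX_i^H=(\alpha/m)I_m$. Likewise $\sum Y_iY_i^H=(\alpha/m)I_m$. The claim follows from

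$$\sum c_iA_i'=[X_1,X_2,\dots]\operatorname{diag}(c_iI)\,[Y_1,Y_2,\dots]^H.\qquad\square$$

**Theorem 1 (rank uncertainty principle).** Let $U$ be a unitary $M\times M$ matrix with $|U_{ij}|\le\mu$. Let $A_1,\dots,A_M$ be complex matrices of equal size, and put $\hat A_j=\sum_iU_{ij}A_i$. If their span contains a matrix of rank $m$, or if they form a nondegenerate $m\times m$ tuple, then

$$\Big(\sum_{i=1}^M\operatorname{rank}A_i\Big)\Big(\sum_{j=1}^M\operatorname{rank}\hat A_j\Big)\ \ge\ \frac{m^2}{\mu^2}. \tag{3}$$

*Proof:* The first case reduces to the second by passing to an $m\times m$ submatrix on which some combination is invertible. Define

$$\alpha=\min_{A'\in\mathcal O(A)}\sum_i\|A_i'\|_*,\qquad \beta=\min_{A'\in\mathcal O(A)}\sum_j\|\hat A_j'\|_*.$$

Both minima are attained and positive, since each minimizes a norm over a closed set not containing zero.

Let $A'$ attain $\alpha$. Lemma 1(c) gives $\|\hat A_j'\|_2\le\mu\alpha/m$, and therefore

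$$\beta\le\sum_j\|\hat A_j'\|_*\le\frac{\mu\alpha}{m}\sum_j\operatorname{rank}\hat A_j.$$

Applying the same argument to $\hat A$ and $U^H$, at a minimizer for $\beta$, gives

$$\alpha\le\frac{\mu\beta}{m}\sum_i\operatorname{rank}A_i.$$

Multiplying the two inequalities proves (3). $\square$

For scalars, (3) is the uncertainty principle of Donoho and Stark [11] and Elad and Bruckstein [12]. Our proof follows the $\ell_1$–$\ell_\infty$ pattern described in [13]. The new point is the factor $m^2$, which comes from normalizing each basis separately.

The next lemma transfers a bound from one special sensing matrix to generic ones, for pencils of all sizes at once.

**Lemma 2.** Let $\Phi(\theta)$ depend polynomially on $\theta\in\mathbb C^D$, and let $\kappa>0$. Suppose that for one $\theta_0$ and all $m$, every doubly stochastic $m\times m$ pencil satisfies $m\le\kappa\,r(\mathcal L,\Phi(\theta_0))$. Then, for generic $\theta$, every pencil satisfies $\operatorname{rk}\mathcal L\le\kappa\,r(\mathcal L,\Phi(\theta))$.

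*Proof:* Fix integers $r\ge0$ and $m>\kappa r$. Let $Z_{m,r}$ be the set of $\theta$ for which some $m\times m$ pencil has an invertible value and $r(\mathcal L,\Phi(\theta))\le r$. Passing to a submatrix shows that every $\theta$ violating the conclusion lies in one of these countably many sets.

By Chevalley's theorem on projections, $Z_{m,r}$ is constructible. So it either lies in a proper algebraic set or is dense in the Euclidean topology. Suppose it is dense, and choose $\theta_t\to\theta_0$ in $Z_{m,r}$. By Lemma 1(a,b), there are doubly stochastic $m\times m$ pencils $\mathcal L_t$ with $r(\mathcal L_t,\Phi(\theta_t))\le r$. Doubly stochastic pencils of a fixed size form a compact set, and ranks cannot increase in a limit. A limit point therefore contradicts the hypothesis at $\theta_0$. $\square$

**Theorem 2.** Let $\Phi$ be a generic matrix of the form (1), with any number of factors and $N\ge2M$. Then every pencil satisfies

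$$\operatorname{rk}\mathcal L\le\sqrt M\;r(\mathcal L,\Phi).$$

In particular $K^*(\Phi)\le\sqrt M$. Equality holds if $n_S=\sqrt M$ for some set $S$ of factors.

*Proof:* Let $U$ be the Kronecker product of the unitary DFT matrices of sizes $n_1,\dots,n_G$. Its entries have modulus $M^{-1/2}$. All columns of $I_M$ and of $U$ are Kronecker products of vectors of lengths $n_1,\dots,n_G$. Hence some matrix $\Phi(\theta_0)$ of the form (1) begins with $[I_M,U]$.

Let $\mathcal L$ be a doubly stochastic $m\times m$ pencil, and put $r=r(\mathcal L,\Phi(\theta_0))$. By Lemma 1(a), Theorem 1 applies to $A_i=\mathcal L(e_i)$. It gives $(Mr)^2\ge Mm^2$, that is, $m\le\sqrt M\,r$. Lemma 2 and (2) yield the upper bounds.

If $n_S=\sqrt M$, the unfolding with the factors in $S$ along the rows is a monomial test of size $\sqrt M\times\sqrt M$. $\square$

Note that this unfolding also attains equality in (3).

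## 3. ANALYSIS OF OVERLAPPING AND UNBALANCED DESIGNS

Theorem 2 does not cover a Vandermonde factor, and it need not be sharp when the factors cannot be split evenly. We now consider

$$\Phi=C\diamond\Phi_1\diamond\dots\diamond\Phi_G,\qquad M=Ln_1\cdots n_G, \tag{4}$$

where $C$ has columns $c(z_\nu)=(1,z_\nu,\dots,z_\nu^{L-1})^T$. We allow $G=0$, and $L=1$ gives (1). The nodes are among the parameters in (A3). Independent uniform nodes on the unit circle are generic with probability one.

We remove one factor at a time, which requires rectangular pencils. For a pencil $\mathcal L:V\to\mathbb C^{a\times b}$ and a subspace $E\subseteq\mathbb C^b$, let $\mathcal LE$ be the span of all $\mathcal L(w)e$ with $w\in V$ and $e\in E$. The pencil is *semistable* if $a,b\ge1$ and

$$\dim\mathcal LE\ge(a/b)\dim E\quad\text{for all }E.$$

A doubly stochastic pencil is semistable. Indeed, with orthogonal projectors $\Pi$,

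$$\dim E=\sum_i\|A_i\Pi_E\|_F^2\le\sum_i\|\Pi_{\mathcal LE}A_i\|_F^2=\dim\mathcal LE.$$

An $f\times h$ *blow-up* of $\mathcal L$ is a matrix $\sum_l\mathcal L(w_l)\otimes Y_l$, where $(w_l)$ is a basis of $V$ and $Y_l\in\mathbb C^{f\times h}$. We use the following known theorem [14]: *a square semistable pencil has an invertible $k\times k$ blow-up for some $k$.* The second part of the next lemma is the standard Harder-Narasimhan filtration; see [15] for another use of it for tensors.

**Lemma 3.**

(a) A semistable $a\times b$ pencil has an invertible $kb\times ka$ blow-up for some $k$.

(b) In suitable bases, every pencil is block upper triangular, with diagonal blocks of sizes $a_j\times b_j$ that are semistable or have $a_jb_j=0$, in such a way that every $f\times h$ blow-up has rank at most $\sum_j\min(fa_j,hb_j)$.

*Proof:* (a) Consider the space of square matrices $\mathcal L(V)\otimes\mathbb C^{b\times a}$. Given a subspace $W\subseteq\mathbb C^b\otimes\mathbb C^a$, let $E$ be the smallest subspace with $W\subseteq E\otimes\mathbb C^a$. The images of $W$ span $(\mathcal LE)\otimes\mathbb C^b$, which has dimension at least $a\dim E\ge\dim W$. So the quoted theorem applies.

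(b) Choose $E\ne0$ minimizing $\dim\mathcal LE/\dim E$, and take $E\to\mathcal LE$ as the first block. Repeat on the quotient spaces until no columns remain. Any remaining rows form a last block with $b_j=0$. By minimality, the blocks with $a_jb_j\neq0$ are semistable and the ratios $a_j/b_j$ are nondecreasing.

For every $t$, the columns of the first $t$ blocks are supported in the rows of those blocks. Hence a blow-up has rank at most $\sum_{j\le t}fa_j+\sum_{j>t}hb_j$. Take the last $t$ with $fa_t\le hb_t$, or $t=0$ if there is none. $\square$

We also need a random unit vector $x\in\mathbb C^n$ with at most $4n^2$ possible values and

$$\mathbb E\,x_i\bar x_jx_k\bar x_l=\frac{\delta_{ij}\delta_{kl}+\delta_{il}\delta_{kj}}{n(n+1)}. \tag{5}$$

A standard weighted 2-design suffices (cf. [16]). Take a prime $q$ with $n<q<2n$. With probability $1/(n+1)$, choose a uniform standard basis vector. Otherwise put

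$$x_j=n^{-1/2}\exp\big(2\pi\mathrm i(\alpha j+\beta j^2)/q\big),$$

with $\alpha,\beta$ independent and uniform modulo $q$. The congruences $i+k\equiv j+l$ and $i^2+k^2\equiv j^2+l^2$ force $\{i,k\}=\{j,l\}$. Hence the chirps have fourth moments $n^{-2}(\delta_{ij}\delta_{kl}+\delta_{il}\delta_{kj}-\mathbf 1_{i=j=k=l})$, and the basis vectors cancel the last term. This proves (5). Summing (5) over $k=l$ gives $\mathbb E\,x_i\bar x_j=\delta_{ij}/n$. We denote this distribution by $\mathcal D_n$.

**Lemma 4.** Let $B_{ik}$, $1\le i,k\le n$, be $m\times m$ matrices whose span contains an invertible matrix. Put $B_k(x)=\sum_ix_iB_{ik}$ and

$$R(x)=\operatorname{rank}[B_1(x),\dots,B_n(x)],\qquad R'(x)=\operatorname{rank}[B_1(x)^T,\dots,B_n(x)^T].$$

Then, for $x\sim\mathcal D_n$,

$$\mathbb E\,[R(x)+R'(x)]\ge\frac{n+1}{n}\,m.$$

*Proof:* By Lemma 1 we may assume that the tuple $(B_{ik})$ is doubly stochastic. Define positive semidefinite block matrices $\Delta,\Delta'$ by

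$$\Delta_{ij}=\sum_kB_{ik}B_{jk}^H,\qquad \Delta'_{ij}=\sum_kB_{ik}^T\bar B_{jk}.$$

Then $\sum_i\Delta_{ii}=\sum_i\Delta'_{ii}=I_m$. Put $F=\Delta(I+\Delta)^{-1}$ and $F'=\Delta'(I+\Delta')^{-1}$. It suffices to prove

$$\mathbb ER\ge\frac{n+1}n\operatorname{tr}F,\qquad \mathbb ER'\ge\frac{n+1}n\operatorname{tr}F',\qquad \operatorname{tr}F+\operatorname{tr}F'\ge m. \tag{6}$$

For the first inequality, write $F[x]=\sum_{i,j}x_i\bar x_jF_{ij}$, and define $\Delta[x]$ likewise. Since $0\preceq F\preceq\Delta$, we have $\operatorname{rank}F[x]\le\operatorname{rank}\Delta[x]=R(x)$. Let $H=\sum_iF_{ii}$. The Cauchy-Schwarz inequality and $\sum_i\Delta_{ii}=I_m$ give

$$\operatorname{tr}H^2=\operatorname{tr}\big((I\otimes H)\Delta^{1/2}\cdot\Delta^{1/2}(I+\Delta)^{-1}\big)\le(\operatorname{tr}H^2)^{1/2}(\operatorname{tr}F-\operatorname{tr}F^2)^{1/2}.$$

Thus $\operatorname{tr}H^2+\operatorname{tr}F^2\le\operatorname{tr}F$. By (5),

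$$\mathbb E\operatorname{tr}F[x]=\frac{\operatorname{tr}F}{n},\qquad \mathbb E\operatorname{tr}\big(F[x]^2\big)=\frac{\operatorname{tr}H^2+\operatorname{tr}F^2}{n(n+1)}\le\frac{\operatorname{tr}F}{n(n+1)}.$$

Since $2t-t^2\le1$, every Hermitian $Z$ satisfies $\operatorname{rank}Z\ge2(n+1)\operatorname{tr}Z-(n+1)^2\operatorname{tr}Z^2$. Averaging this for $Z=F[x]$ proves the first inequality in (6). The second follows by transposing every $B_{ik}$.

For the third, consider $n$-tuples of $m\times m$ matrices with the Frobenius inner product. Define

$$(JX)_i=\sum_kB_{ik}X_k,\qquad (J'Y)_i=\sum_kY_kB_{ik}.$$

The Cauchy-Schwarz inequality and double stochasticity give

$$|\langle J'Y,JX\rangle|=\Big|\sum_{i,k,l}\operatorname{tr}\big((Y_l^HB_{ik})(X_kB_{il}^H)\big)\Big|\le\|X\|\,\|Y\|. \tag{7}$$

For any tuple $Z$,

$$\|Z-JX\|^2+\|Z-J'Y\|^2=\|Z\|^2+\|Z-JX-J'Y\|^2-2\operatorname{Re}\langle J'Y,JX\rangle.$$

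Together with (7), this shows

$$\big(\|Z-JX\|^2+\|X\|^2\big)+\big(\|Z-J'Y\|^2+\|Y\|^2\big)\ge\|Z\|^2.$$

Minimizing over $X$ and $Y$ yields

$$\langle Z,(I+JJ^*)^{-1}Z\rangle+\langle Z,(I+J'J'^*)^{-1}Z\rangle\ge\|Z\|^2.$$

Here $JJ^*$ multiplies the stacked blocks $Z_i$ by $\Delta$, and $J'J'^*$ multiplies the stacked blocks $Z_i^T$ by $\Delta'$. Take $Z=(B_{ik})_i$ and sum over $k$. The three terms become $\operatorname{tr}F$, $\operatorname{tr}F'$ and $m$. $\square$

Estimate (7) is a case of the operator form of weak monotonicity due to Lin, Kim and Hsieh [17].

Call pairs $(u_g,v_g)$, $0\le g\le G$, *admissible* if $u_g,v_g\ge1$ and

$$u_0+v_0=L+1,\qquad \frac1{u_g}+\frac1{v_g}=1+\frac1{n_g}\quad(g\ge1).$$

Define

$$\kappa=\max_{\text{admissible}}\ \min\Big(\prod_{g=0}^Gu_g,\ \prod_{g=0}^Gv_g\Big). \tag{8}$$

**Theorem 3.** Let $\Phi$ be a generic matrix of the form (4) with

$$N\ge N_0=(L+1)\prod_{g=1}^G4n_g^2.$$

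Then every pencil satisfies $\operatorname{rk}\mathcal L\le\kappa\,r(\mathcal L,\Phi)$. In particular $K^*(\Phi)\le\kappa$.

*Proof:* Let $z$ be uniform on $L+1$ distinct nodes, and let $x^{(g)}\sim\mathcal D_{n_g}$, all independent. Put $\omega_g=c(z)\otimes x^{(1)}\otimes\dots\otimes x^{(g)}$. Its values span the ambient space $V_g$. We prove the following claim by induction on $g$.

*If $\mathcal L$ is a semistable $a\times b$ pencil on $V_g$ and $\rho=\mathbb E\operatorname{rank}\mathcal L(\omega_g)$, then some admissible pairs satisfy*

$$a\le\rho\,u_0\cdots u_g,\qquad b\le\rho\,v_0\cdots v_g. \tag{9}$$

Note that $\rho>0$, since a semistable pencil is non-zero.

Let $g=0$. The $L+1$ Vandermonde vectors satisfy a relation $\sum_z\lambda_zc(z)=0$ with all $\lambda_z\ne0$. Take rank factorizations $\mathcal L(c(z))=X_zY_z^T$. The concatenations $X=[\lambda_zX_z]_z$ and $Y=[Y_z]_z$ have $(L+1)\rho$ columns and satisfy $XY^T=0$. Semistability implies that the images of the pencil span $\mathbb C^a$ and that it has no common kernel. Hence $\operatorname{rank}X=a$ and $\operatorname{rank}Y=b$, and Sylvester's inequality gives $a+b\le(L+1)\rho$. Since also $a,b\ge\rho$, the claim follows.

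Let $g\ge1$ and $n=n_g$. Choose a basis $(w_l)$ of $V_{g-1}$. By Lemma 3(a), there are matrices $Y_{li}\in\mathbb C^{tb\times ta}$ for which $\sum_{l,i}\mathcal L(w_l\otimes e_i)\otimes Y_{li}$ is invertible. Its size is $m=tab$. Set

$$B_{ik}=\sum_l\mathcal L(w_l\otimes e_i)\otimes Y_{lk}.$$

Since $\sum_iB_{ii}$ is invertible, Lemma 4 applies.

For each value $x$ of $x^{(g)}$, apply Lemma 3(b) to the pencil $w\mapsto\mathcal L(w\otimes x)$ on $V_{g-1}$. Let its semistable diagonal blocks have sizes $a_{xj}\times b_{xj}$ and mean ranks $\rho_{xj}>0$ at $\omega_{g-1}$. The rank of a block triangular matrix is at least the sum of the ranks of its diagonal blocks, so

$$\mathbb E_x\sum_j\rho_{xj}\le\rho. \tag{10}$$

The numbers $R(x)$ and $R'(x)$ are ranks of blow-ups of this pencil, of shapes $tb\times nta$ and $ntb\times ta$. Hence

$$R(x)\le m\sum_j\min\Big(\frac{a_{xj}}a,\frac{nb_{xj}}b\Big),\qquad R'(x)\le m\sum_j\min\Big(\frac{na_{xj}}a,\frac{b_{xj}}b\Big).$$

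Define the homogeneous, nondecreasing function

$$\psi(\alpha,\beta)=\frac n{n+1}\big[\min(\alpha,n\beta)+\min(n\alpha,\beta)\big]=\min\Big(\frac{n(\alpha+\beta)}{n+1},\,n\alpha,\,n\beta\Big).$$

Lemma 4 gives $\mathbb E_x\sum_j\psi(a_{xj}/a,\,b_{xj}/b)\ge1$. Comparing with (10), we find a block with

$$\psi(a_{xj}/a,\,b_{xj}/b)\ge\rho_{xj}/\rho.$$

By induction, $a_{xj}\le\rho_{xj}u'$ and $b_{xj}\le\rho_{xj}v'$, where $u'=u_0\cdots u_{g-1}$ and $v'=v_0\cdots v_{g-1}$ for some admissible pairs. Put $u=a/(\rho u')$ and $v=b/(\rho v')$. Then $\psi(1/u,1/v)\ge1$, which means

$$u\le n,\qquad v\le n,\qquad 1/u+1/v\ge1+1/n.$$

The last inequality fails at $(n,n)$. Moving $(u,v)$ toward that point therefore reaches a pair $(u_g,v_g)$ for which it is an equality. Both entries are at most $n$, hence both are at least one. This pair is admissible and proves (9).

Finally, $\omega_G$ has at most $N_0$ values, so some matrix $\Phi(\theta_0)$ of the form (4) has them all among its columns. For a doubly stochastic $m\times m$ pencil, (9) gives $m\le\kappa\rho\le\kappa\,r(\mathcal L,\Phi(\theta_0))$. Lemma 2 and (2) complete the proof. $\square$

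Note that $N_0\le2M^4$ in all cases.

**Corollary 1.** Assume the hypotheses of Theorem 3, and put $p=n_1\cdots n_G$.

(i) If $G\le1$, then $K^*(\Phi)=\lfloor(M+p)/(p+1)\rfloor$. In particular, $K^*(\Phi)=1$ in the unstructured case $L=G=1$.

(ii) Always $\kappa\le\frac12(L+1)\sqrt p$. If $L$ is odd and some $n_S=\sqrt p$, then $K^*(\Phi)$ equals this bound.

(iii) If $L=1$ and $G\ge1$, then

$$\kappa\le\max\ \min\Big(\frac{n_g(n_S+n_T)}{n_g+1},\ n_gn_S,\ n_gn_T\Big),$$

where the maximum is over all partitions $\{g\}\cup S\cup T$ of the factors, with $S$ and $T$ possibly empty.

(iv) If $L=1$, $G=2k+1\ge3$ and all $n_g=n$, then

$$n^{k-1}(2n-4\sqrt n-2)\le K^*(\Phi)\le\kappa\le\frac{2n^{k+1}}{n+1}.$$

*Proof:* We repeatedly use $\min(\alpha u,\beta v)\le(\alpha+\beta)/(1/u+1/v)$.

(i) This inequality gives $\kappa\le(L+1)p/(p+1)=(M+p)/(p+1)$ for $G=1$. For $G=0$ we have $p=1$ and $\kappa=(M+1)/2$. Let $b=\lfloor(M+p)/(p+1)\rfloor$. Taking $b$ blocks advanced by $p$ samples, as in [1], gives a monomial test with $b$ columns and $M-(b-1)p\ge b$ rows.

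(ii) For $g\ge1$, the admissible pairs are

$$u_g=\frac{n_g}{n_g+1}(1+e^{t_g}),\qquad v_g=\frac{n_g}{n_g+1}(1+e^{-t_g}),\qquad |t_g|\le\log n_g.$$

The product $u_gv_g$ is largest at the endpoints, where it equals $n_g$. Also $u_0v_0\le(L+1)^2/4$. Bounding the minimum in (8) by the geometric mean proves the inequality. For equality, use the monomial test that has $(L+1)/2$ powers of $z$ on each side and splits the other factors according to $S$.

(iii) Fix $\sum t_g$. Then the minimum in (8) is a constant multiple of $\prod u_g$, whose logarithm is convex in $(t_g)$. Its maximum is attained at a vertex of this slice of the box. There, all pairs except possibly one equal $(n_g,1)$ or $(1,n_g)$. If $g$ is the remaining index, the value is $\min(n_Su_g,n_Tv_g)$, which obeys the stated bound.

(iv) In (iii), the choice $|S|=|T|=k$ gives $2n^{k+1}/(n+1)$, and every other choice gives at most $n^k$.

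The lower bound is vacuous for $n<4$. Otherwise we use [4, Proposition 2.3 and Theorem 2.4]. For $q\le n$, the Koszul flattening has the form $x\otimes b\otimes c\mapsto W(x)\otimes bc^T$, where $W$ is linear of maximal rank $r=\binom{q-1}{\lfloor q/2\rfloor}$. It maps a sum of $K_3\le2n(1-2/q)-q$ generic rank-one $n\times n\times n$ tensors to a matrix of rank $K_3r$. With $q=\lceil2\sqrt n\rceil$ we can take $K_3\ge2n-4\sqrt n-2$.

Use the same formula with $b,c\in\mathbb C^{n^k}$. For each standard basis vector $e$ of $\mathbb C^{n^{k-1}}$, take $K_3$ tensors $x\otimes(e\otimes b')\otimes(e\otimes c')$ with generic $x,b',c'$. These are $K=n^{k-1}K_3$ rank-one tensors of order $G$. The image of their sum is block diagonal up to permutations, and has rank $Kr$. By semicontinuity, the same rank occurs for the sum of any $K$ columns of a generic $\Phi$. Their images then have rank $r$ each, independent column spaces and independent row spaces. This gives (A2). $\square$

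## 4. DISCUSSION

### 4.1. Choice of the design

Without a Vandermonde factor, two equal factors already attain the best range available to generic designs with $N\ge2M$. Further factors may help with denoising, as proposed in [1], but they cannot extend the range of a test satisfying (A1) and (A2).

With a Vandermonde factor the conclusion is different. For $N\ge N_0$ and one unstructured factor with $p$ rows, the overlapping blocks of [1] are optimal among all pencils. Splitting that factor into two equal ones multiplies the range by about $\sqrt p/2$ when $L$ and $p$ are large. By Corollary 1(ii), for odd $L$ no further splitting gains anything.

### 4.2. A link to tensor rank

If a pencil has rank at most $r$ on all rank-one tensors, then $\operatorname{rank}\mathcal L(T)/r$ is a lower bound on the rank and border rank of $T$. This is the *linear rank method*. The largest value of this ratio is called its *potency* [6].

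**Corollary 2.** On $\mathbb C^{n_1}\otimes\dots\otimes\mathbb C^{n_G}$, every linear rank method has potency at most $\sqrt{n_1\cdots n_G}$, and at most the bound in Corollary 1(iii). For equal sides $n$, the optimal potency is exactly $n^{G/2}$ when $G$ is even. For $G=2k+1\ge3$, it lies between $(2-O(n^{-1/2}))n^k$ and $2n^{k+1}/(n+1)$.

*Proof:* Apply Theorems 2 and 3 to a generic $\Phi$ with enough columns. The matching methods are the square unfolding and the flattening in Corollary 1(iv). $\square$

For $G=3$, rounding up gives $2n-1$, which is the barrier of Lovitz [8]. For $G=1$, (9) shows that a semistable $m\times m$ pencil in $n$ variables has a value of rank at least $(n+1)m/(2n)$. The examples of Derksen and Makam [18] attain this for odd $n$, so the constant in the induction cannot be improved in general.

### 4.3. Scope of the assumptions

Some lower bound on $N$ is necessary. For $N=M$, the pencil $\operatorname{diag}(\Phi^{-1}y)$ has order $M$. We do not know how far $N_0$ in Theorem 3 can be reduced.

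Some condition like (A2) is also necessary when the size is unrestricted. For each set of at most $K$ columns, take the projection of $y$ onto the orthogonal complement of their span as a one-column diagonal block. If any $2K$ columns are independent, the total rank is a strictly increasing function of $\|s\|_0\le K$. This pencil simply encodes an exhaustive search.

Our theorems constrain every linear test that must satisfy (A2) in the absence of noise. They do not cover nonlinear maps or maps that use complex conjugation.

## 5. NUMERICAL EXAMPLE

The experiments in [1] use $M=256$ and $N=1000$. The table lists what our results give for generic designs with $M=256$. These are evaluations of the bounds, not simulations.

| Design | $K^*(\Phi)$ | Proved for |
|---|---|---|
| Two factors of size 16 | $16$ | $N\ge512$ |
| Four factors of size 4, or eight of size 2 | $16$ | $N\ge512$ |
| Vandermonde, $L=256$ | $128$ | $N\ge257$ |
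| Vandermonde, $L=32$, and one factor of size 8 | $29$ | $N\ge8448$ |
| Unstructured | $\le16$ | $N\ge512$ |
| Unstructured | $1$ | $N\ge524288$ |

The data matrices of sizes $16\times16$ and $128\times129$ used in [1] thus have the optimal range at $N=1000$. For their $32\times29$ matrix, our proof requires a larger dictionary. For four factors of size 4, the barrier of [5] gives only the trivial value $256$, whereas the true limit is $16$.

## 6. CONCLUSIONS

We have shown that the limit $\sqrt M$ belongs to generic Khatri-Rao sensing itself. Once $N\ge2M$, no number of unconstrained factors and no linear test with rank proportional to the sparsity order can exceed it. The reason is an uncertainty principle for matrix-valued signals. For larger dictionaries, we determined the range exactly for the overlapping design of [1], and asymptotically for every odd number of equal factors. The same bounds give the optimal potency of linear rank methods for complex tensors with equal sides: exactly for every even order, and asymptotically for every odd order.

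## REFERENCES

[1] F. Römer, A. Lavrenko, G. Del Galdo, T. Hotz, O. Arikan, and R. S. Thomä, "Sparsity order estimation for single snapshot compressed sensing," in *Proc. Asilomar Conf. Signals, Systems and Computers*, 2014.

[2] S. Semper, F. Römer, T. Hotz, and G. Del Galdo, "Sparsity order estimation from a single compressed observation vector," arXiv:1706.05278, 2017.

[3] J. M. Landsberg and G. Ottaviani, "Equations for secant varieties of Veronese and other varieties," *Ann. Mat. Pura Appl.*, vol. 192, 2013.

[4] P. K. Kothari, A. Moitra, and A. S. Wein, "Overcomplete tensor decomposition via Koszul-Young flattenings," arXiv:2411.14344, 2024.

[5] K. Efremenko, A. Garg, R. Oliveira, and A. Wigderson, "Barriers for rank methods in arithmetic complexity," in *Proc. ITCS*, 2018.

[6] A. Garg, V. Makam, R. Oliveira, and A. Wigderson, "More barriers for rank methods, via a 'numeric to symbolic' transfer," arXiv:1904.04299, 2019.

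[7] J. Buczyński, "Cactus barriers," arXiv:2602.11309, 2026.

[8] B. Lovitz, "Explicit tensors beyond the linear flattening barrier," arXiv:2610.08504, 2026.

[9] G. Kempf and L. Ness, "The length of vectors in representation spaces," in *Algebraic Geometry*, Lecture Notes in Math., vol. 732, Springer, 1979.

[10] L. Gurvits, "Classical complexity and quantum entanglement," *J. Comput. Syst. Sci.*, vol. 69, 2004.

[11] D. L. Donoho and P. B. Stark, "Uncertainty principles and signal recovery," *SIAM J. Appl. Math.*, vol. 49, 1989.

[12] M. Elad and A. M. Bruckstein, "A generalized uncertainty principle and sparse representation in pairs of bases," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[13] A. Wigderson and Y. Wigderson, "The uncertainty principle: variations on a theme," *Bull. Amer. Math. Soc.*, vol. 58, 2021.

[14] A. Garg, L. Gurvits, R. Oliveira, and A. Wigderson, "Operator scaling: theory and applications," *Found. Comput. Math.*, vol. 20, 2020.

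[15] J. Alman, B. Li, and K. Pratt, "The edge of the asymptotic spectrum of tensors," arXiv:2604.01386, 2026.

[16] A. Roy and A. J. Scott, "Weighted complex projective 2-designs from bases: optimal state determination by orthogonal measurements," *J. Math. Phys.*, vol. 48, 2007.

[17] T.-C. Lin, I. H. Kim, and M.-H. Hsieh, "A new operator extension of strong subadditivity of quantum entropy," *Lett. Math. Phys.*, vol. 113, 2023.

[18] H. Derksen and V. Makam, "On non-commutative rank and tensor rank," arXiv:1606.06701, 2016.
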